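# A short convergence proof for the multi-inertial forward-backward-forward algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the theorem of Inkrong and Cholamjiak on the multi-inertial forward-backward-forward algorithm with self-adaptive step sizes. The hypotheses are unchanged: one operator is monotone and Lipschitz, the other is maximally monotone, their sum has a zero, and the inertial coefficients and permitted step size increases are non-negative and summable. A single chain of inequalities gives both the product estimate for the distance to a solution and the convergence of that distance. Weak cluster points are identified by one forward-backward step. Neither a lemma on recursive inequalities nor the maximal monotonicity of the sum is needed.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Monotone inclusion, Tseng's method, multi-step inertia, weak convergence.

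## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz with $L>0$, and $\mathcal G:\mathcal H\to2^{\mathcal H}$ is maximally monotone. We study the inclusion

$$0\in\mathcal Fx+\mathcal Gx,\tag{1.1}$$

whose solution set $\Omega$ is assumed to be nonempty. Taking for $\mathcal G$ a normal cone gives a variational inequality. Taking $\mathcal F=\nabla f$ and $\mathcal G=\partial g$, with $f$ and $g$ convex, gives the minimization of $f+g$.

Tseng [15] solved (1.1) by following each forward-backward step with a second forward step:

$$w_n=(I+\alpha_n\mathcal G)^{-1}(u_n-\alpha_n\mathcal Fu_n),\qquad u_{n+1}=w_n-\alpha_n(\mathcal Fw_n-\mathcal Fu_n).$$

Solodov and Svaiter [13] recognized this scheme as a hybrid proximal-extragradient method. Svaiter [14] gave a general treatment of such methods under summable errors, and Boţ and Csetnek [2] studied an inertial version. Extrapolation from several past iterates was analyzed by Combettes and Glaudin [5].

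In 2024, Inkrong and Cholamjiak [7] combined Tseng's step with finitely many inertial terms and the step size rule of Liu and Yang [9]. For summable parameters, they bounded the distance to each solution by an explicit product and proved weak convergence. Their proof rests on five auxiliary results:

- a multi-step extension of a lemma of Hanjing and Suantai [6];
- the step size lemma of [9];
- a convergence lemma for perturbed real sequences [12];
- the maximal monotonicity of $\mathcal F+\mathcal G$ [3];
- Opial's lemma [11].

This note proves both conclusions of their theorem directly, using two observations. First, the gap between the product bound and the distance it bounds is eventually nondecreasing. The induction that proves the bound therefore also proves that the distance converges. Second, to show that a weak cluster point solves (1.1), it suffices to test monotonicity at one point, namely its forward-backward image.

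Section 2 fixes the background. The algorithm, the theorem and the whole proof are in Section 3. Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2. PRELIMINARIES

An operator $\mathcal A:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ whenever $v\in\mathcal Ay$ and $v'\in\mathcal Ay'$. It is *maximally monotone* if, in addition, it has no proper monotone extension. From now on $\mathcal A=\mathcal F+\mathcal G$. Adding the inequalities for $\mathcal F$ and $\mathcal G$ shows that $\mathcal A$ is monotone.

We use two classical facts. The first is that every bounded sequence in $\mathcal H$ has a weakly convergent subsequence. The limits of such subsequences are called *weak cluster points*, and a bounded sequence with only one of them converges weakly to it. The second is Minty's theorem [10], which is already needed to define the algorithm: for $\alpha>0$, the resolvent $(I+\alpha\mathcal G)^{-1}$ is single-valued and defined on all of $\mathcal H$.

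If $w=(I+\alpha\mathcal G)^{-1}(z-\alpha\mathcal Fz)$, then $(z-w)/\alpha-\mathcal Fz\in\mathcal Gw$ by definition, so

$$\frac{z-w}{\alpha}+\mathcal Fw-\mathcal Fz\in\mathcal Aw.\tag{2.1}$$

## 3. ALGORITHM AND CONVERGENCE RESULTS

**Algorithm 3.1** ([7]). *Multi-inertial forward-backward-forward algorithm*

**Initialization.** Choose an integer $b\ge1$, points $u_{1-b},\dots,u_1\in\mathcal H$, and numbers $\alpha_1>0$ and $\mu\in(0,1)$. Choose $\beta_n\ge0$ and $\theta_{k,n}\ge0$ for $n\ge1$ and $1\le k\le b$. For $n=1,2,\dots$ perform the following steps.

**Step 1.** Put

$$z_n=u_n+\sum_{k=1}^b\theta_{k,n}(u_{n-k+1}-u_{n-k}),\qquad w_n=(I+\alpha_n\mathcal G)^{-1}(z_n-\alpha_n\mathcal Fz_n).$$

**Step 2.** Put $u_{n+1}=w_n-\alpha_n(\mathcal Fw_n-\mathcal Fz_n)$ and

$$\alpha_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|z_n-w_n\|}{\|\mathcal Fz_n-\mathcal Fw_n\|},\ \alpha_n+\beta_n\right\}&\text{if }\mathcal Fz_n\ne\mathcal Fw_n,\\[2mm] \alpha_n+\beta_n&\text{otherwise.}\end{cases}$$

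**Remark 3.1.** In [7] the iteration is stopped if $w_n=z_n$, in which case $w_n\in\Omega$ by (2.1). We let it run on, since the proof never requires $w_n\ne z_n$.

**Theorem 3.1** ([7, Theorem 3.1]). *Let $\mathcal F$ be monotone and $L$-Lipschitz, let $\mathcal G$ be maximally monotone, and let $\Omega\neq\emptyset$. In Algorithm 3.1, suppose that $\sum_n\beta_n<\infty$ and that $\sum_n\theta_{k,n}<\infty$ for $k=1,\dots,b$. Then the following hold.*

*(i) For every $x^*\in\Omega$ there is $n_0\ge1$ such that, with $K=\max_{n_0-b\le j\le n_0}\|u_j-x^*\|$,*

$$\|u_{n+1}-x^*\|\le K\prod_{j=1}^n(1+2\theta_{1,j}+\dots+2\theta_{b,j})\qquad\text{for all }n\ge1.$$

*If the estimate is required only for $n\ge n_0$, then $n_0$ can be chosen independently of $x^*$.*

*(ii) The sequence $\{u_n\}$ converges weakly to an element of $\Omega$.*

The statement in [7] does not specify the range of $n$ in (i), and its proof treats $n\ge n_0$. The formulation above covers both readings.

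*Proof.* (i) Let $\lambda=\min\{\alpha_1,\mu/L\}$. The quotient in Step 2 is at least $\mu/L$, so $\alpha_n\ge\lambda$ for all $n$. Since $\alpha_n+\sum_{j\ge n}\beta_j$ is nonincreasing, $\alpha_n$ has a positive limit. Fix $q\in(\mu,1)$ and $N\ge1$ such that $\mu\alpha_n/\alpha_{n+1}\le q$ for $n\ge N$. In either case of Step 2,

$$\|u_{n+1}-w_n\|=\alpha_n\|\mathcal Fz_n-\mathcal Fw_n\|\le q\|z_n-w_n\|,\qquad n\ge N.\tag{3.1}$$

Fix $x^*\in\Omega$ and write $d_n=\|u_n-x^*\|$. By (2.1), $v_n:=(z_n-u_{n+1})/\alpha_n$ belongs to $\mathcal Aw_n$. As $0\in\mathcal Ax^*$, monotonicity gives

$$0\le2\langle z_n-u_{n+1},w_n-x^*\rangle=\|z_n-x^*\|^2-d_{n+1}^2-\|z_n-w_n\|^2+\|u_{n+1}-w_n\|^2.$$

Hence, by (3.1),

$$(1-q^2)\|z_n-w_n\|^2\le\|z_n-x^*\|^2-d_{n+1}^2,\qquad n\ge N.\tag{3.2}$$

Choose $n_0\in\{1,\dots,N\}$ for which $K$ is largest, so that $d_j\le K$ for $1-b\le j\le N$. Define a nondecreasing sequence by

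$$R_1=K,\qquad R_{n+1}=(1+t_n)R_n,\qquad\text{where }t_n=2\sum_{k=1}^b\theta_{k,n}.$$

The estimate to be proved is $d_{n+1}\le R_{n+1}$, and it is clear for $n<N$. Let $n\ge N$ and suppose that $d_{n-b},\dots,d_n\le R_n$, as is the case for $n=N$. Each difference $u_{n-k+1}-u_{n-k}$ in Step 1 then has norm at most $2R_n$, so

$$\|z_n-u_n\|\le t_nR_n=R_{n+1}-R_n.\tag{3.3}$$

Together with (3.2), this yields

$$d_{n+1}\le\|z_n-x^*\|\le d_n+R_{n+1}-R_n\le R_{n+1}.\tag{3.4}$$

Thus the supposition passes to $n+1$, and (3.3) and (3.4) hold for all $n\ge N$. This proves the estimate. The same induction works with the choice $n_0=N$, which does not depend on $x^*$, and then gives the estimate for $n\ge n_0$.

(ii) The sequence $\{R_n\}$ converges, being nondecreasing and bounded by $K\exp(\sum_jt_j)$. By (3.4), the gap $R_n-d_n\le R_n$ is nondecreasing for $n\ge N$, so it converges too. Therefore $d_n$ converges, and (3.4) shows that $\|z_n-x^*\|$ has the same limit. Now (3.3), (3.2) and (3.1) give, in this order,

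$$z_n-u_n\to0,\qquad z_n-w_n\to0,\qquad\|v_n\|\le\frac{1+q}{\lambda}\|z_n-w_n\|\to0.$$

Let $p$ be a weak cluster point of the bounded sequence $\{u_n\}$, say $u_{n_i}\rightharpoonup p$. Then also $w_{n_i}\rightharpoonup p$. Put

$$y=(I+\lambda\mathcal G)^{-1}(p-\lambda\mathcal Fp),\qquad v=\frac{p-y}{\lambda}+\mathcal Fy-\mathcal Fp.$$

By (2.1), $v\in\mathcal Ay$. Since $v_n\to0$ and $\{w_n\}$ is bounded, monotonicity and the Lipschitz condition give

$$0\le\lim_{i\to\infty}\langle v-v_{n_i},y-w_{n_i}\rangle=\langle v,y-p\rangle\le\Big(L-\frac1\lambda\Big)\|y-p\|^2.\tag{3.5}$$

As $\lambda L\le\mu<1$, this forces $y=p$. Then $0=v\in\mathcal Ap$, that is, $p\in\Omega$.

Finally, let $p$ and $p'$ be weak cluster points. Both lie in $\Omega$, and $x^*\in\Omega$ was arbitrary above, so

$$2\langle u_n,p-p'\rangle=\|u_n-p'\|^2-\|u_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Passing to the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, whence $p=p'$. Thus $u_n\rightharpoonup p\in\Omega$. $\square$

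**Remark 3.2.** Besides $\Omega\ne\emptyset$, the proof uses only three properties of the operators: $\mathcal F$ is Lipschitz, $\mathcal F+\mathcal G$ is monotone, and the resolvents of $\mathcal G$ are single-valued and everywhere defined. Theorem 3.1 therefore holds under these assumptions. For constant steps and no inertia, Le, Tran, Pham and Vo [8, Theorem 3] have already dispensed with the monotonicity of the two summands, assuming their sum to be maximally monotone. The proof also allows coefficients $\theta_{k,n}$ of either sign, provided that $|\theta_{k,n}|$ replaces $\theta_{k,n}$ in the summability hypothesis, in the product and in $t_n$.

**Our Contributions**

The simplification lies in (3.4) and (3.5). Both adapt older ideas.

The product bound comes from [6, 7], and making a sequence monotone by subtracting its accumulated errors is the usual quasi-Fejér device. The point of (3.4) is that the product bound itself can serve as the accumulated error, so two separate arguments become one.

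Inequality (3.5) is the argument for the easy half of Minty's characterization of maximality [10], with the forward-backward map in place of the resolvent of $\mathcal A$. That map is a warped resolvent in the sense of Bùi and Combettes [4]. A related link between maximality and the domain of a generalized resolvent appears in [1].

The remaining steps are known and were written out for completeness. The behavior of $\{\alpha_n\}$ is from [9]. Inequality (3.2) is Tseng's [15], derived as in [13] and [14, Lemma 2.9]. The last paragraph of the proof is the standard argument for Opial's lemma [11].

## 4. COMPARISON WITH EARLIER PROOFS

The algorithm is unchanged, so we refer to [7] for numerical experiments and compare only the proofs.

We know of no published proof of Theorem 3.1 other than that of [7]. The shortest alternative that we can assemble from the literature runs as follows. One obtains (3.1) and (3.2) using [9], and deduces (i) and boundedness from [7, Lemma 3.5]. Boundedness makes the errors $r_n=z_{n+1}-u_{n+1}$ absolutely summable. The recursion $z_{n+1}=z_n-\alpha_nv_n+r_n$ is then, for $n\ge N$, a hybrid proximal-extragradient iteration with summable errors. Once $\mathcal F+\mathcal G$ is known to be maximally monotone, [14, Corollary 4.5] applies. That corollary rests in turn on a quasi-Fejér lemma, a closedness property of maximally monotone operators and Opial's lemma.

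| Task | Proof in [7] | Route through [14] | Section 3 |
|---|---|---|---|
| Product bound | Separate lemma on a multi-term recursion | The same lemma | (3.3) and (3.4) |
| Convergence of $d_n$ | Summability of the inertial terms, then [12] | Summability of $r_n$, then [14, Proposition 2.2] | (3.4) again |
| $z_n-w_n\to0$ | Expansion of the squared inertial sum | [14, Theorems 3.1 and 4.3] | (3.4) again, with (3.2) |
| Cluster points lie in $\Omega$ | Sum theorem [3], then a test against the whole graph | Sum theorem, then closedness of the graph | The single test (3.5) |

All three arguments contain the step size estimate, Tseng's inequality and Opial's argument. Beyond these, the present one needs only (3.3)–(3.5). The saving in the last row is not specific to inertia: the short proof for Tseng's original method in [8] also identifies cluster points through the maximality of the sum.

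## 5. CONCLUSIONS

Both assertions of the theorem of Inkrong and Cholamjiak have been proved under the original hypotheses. One induction controls all the inertial terms, and one forward-backward step shows that weak cluster points are solutions. The only results quoted in the proof are the existence of the resolvent and the weak sequential compactness of closed balls in a Hilbert space.

## REFERENCES

[1] Bauschke, H. H.; Wang, X.; Yao, L. General resolvents for monotone operators: characterization and extension. arXiv:0810.3905 (2008).

[2] Boţ, R. I.; Csetnek, E. R. A hybrid proximal-extragradient algorithm with inertial effects. arXiv:1407.0214 (2014).

[3] Brezis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland Mathematics Studies 5, 1973.

[4] Bùi, M. N.; Combettes, P. L. Warped proximal iterations for monotone inclusions. arXiv:1908.07077 (2019).

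[5] Combettes, P. L.; Glaudin, L. E. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM J. Optim.* **27** (2017), no. 4, 2356–2380.

[6] Hanjing, A.; Suantai, S. A fast image restoration algorithm based on a fixed point and optimization method. *Mathematics* **8** (2020), no. 3, 378.

[7] Inkrong, P.; Cholamjiak, P. On multi-inertial extrapolations and forward-backward-forward algorithms. *Carpathian J. Math.* **40** (2024).

[8] Le, B. K.; Tran, M. T.; Pham, T. T. T.; Vo, K. T. Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis. arXiv:2609.29552 (2026).

[9] Liu, H.; Yang, J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.* **77** (2020), no. 2, 491–508.

[10] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962), 341–346.

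[11] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), no. 4, 591–597.

[12] Osilike, M. O.; Aniagbosor, S. C. Weak and strong convergence theorems for fixed points of asymptotically nonexpansive mappings. *Math. Comput. Modelling* **32** (2000), no. 10, 1181–1191.

[13] Solodov, M. V.; Svaiter, B. F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7** (1999), no. 4, 323–345.

[14] Svaiter, B. F. A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method. arXiv:1204.1353 (2012).

[15] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), no. 2, 431–446.
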